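\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\emb}{emb}

\begin{document}
\title{Nearly Sharp Sample Size Bounds for Testing Infinite Exchangeability of Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article we determine, up to a factor polynomial in $m$, how many independent copies of an exchangeable simple graph on $m$ nodes are needed to test whether its distribution is infinitely extendible. At any fixed total variation separation the answer is $2^{\binom m2}m^{-m+O(1)}$. The lower bound holds even against alternatives that are far from every distribution extendible by one node. For extendibility to $r\geq 2m$ nodes, with $r$ a multiple of $m$, the answer is divided by $1-\beta(m,r)$, where $\beta(m,r)$ is the finite de Finetti bound. The test proposed by Volfovsky and Airoldi needs at least of order $2^{\binom m2}/m!$ copies.\newline

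\textbf{Keywords:} Finite exchangeability, extendibility, networks, hypothesis testing, minimax lower bound, inducibility
\end{abstract}

\newpage
\tableofcontents

\newpage
\section{Introduction}
A random network is exchangeable if relabeling its nodes leaves its distribution unchanged. When the node set is infinite, the theorem of \citet{aldous1981} and \citet{hoover1979} represents such a network as a mixture of graphon models. Each node receives an independent latent variable, and edges are drawn independently given these variables \citep{diaconis2008}.

A network on $m$ nodes has such a representation only if it can be extended to an exchangeable network on infinitely many nodes. As with sequences \citep{diaconis1977,diaconis1980}, this can fail. Consider the uniform distribution on the three paths with node set $\{1,2,3\}$. A randomly labeled four-cycle extends it to four nodes. In an extension to five nodes every triple would contain exactly one non-edge. The non-edges would then form a matching with an edge in every triple, and five nodes admit no such matching.

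\citet{volfovsky2016} bound the size of this failure. If a distribution on $m$ nodes extends to $r$ nodes, then it lies within total variation distance
\[
\beta(m,r)=1-\frac{r!}{(r-m)!\,r^m}
\]
of an infinitely extendible one; see also \citet{matus1995} and \citet{lauritzen2019}. Since extendibility is itself an assumption, they end their article by proposing a test of it. One symmetrizes the empirical distribution of the observed networks, finds the largest size to which it can be extended, and rejects infinite exchangeability if that size is small. They do not study the power of this test. Later work gives criteria for extendibility of a known distribution \citep{konstantopoulos2019,mai2020}. We know of no earlier determination of the amount of data that a test requires.

We answer this question for undirected networks without self-ties. There are about $2^{\binom m2}/m!$ unlabeled networks on $m$ nodes, so that order of observations is enough to learn an exchangeable distribution outright. Testing is often much cheaper than learning, and finite exchangeability can indeed be tested with $O(2^{\frac23\binom m2})$ observations. For infinite exchangeability there is no saving of this kind. At any fixed separation in total variation, the number of independent observations that is necessary and sufficient is
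\begin{equation}\label{eqn:answer}
2^{\binom m2}\,m^{-m+O(1)}.
\end{equation}
Thus the best test improves on the number of unlabeled networks by a factor $e^m$, up to powers of $m$, and by no more. The test of \citet{volfovsky2016} does not achieve this improvement. For the null hypothesis of extendibility to $r\in\{2m,3m,\dots\}$ nodes, the answer is \eqref{eqn:answer} divided by $1-\beta(m,r)$.

The factor $e^m$ comes from the blow-up construction of \citet{pippenger1975}. Sampling $m$ nodes with replacement from a graph on $m$ nodes returns that graph with probability at least $m!/m^m\approx e^{-m}$. An infinitely exchangeable model can therefore put mass of about $e^{-m}$ on any graphs it likes. The closest earlier results concern this kind of contamination. \citet{aliakbarpour2019} show that testing a uniform distribution with arbitrary contamination needs nearly linearly many observations. \citet{canonne2022} show that tolerating contamination of mass $\delta$ on $N$ points costs about $\delta N$ observations, once this exceeds $\sqrt N$. Those results do not apply here, because our contamination is not free. The other $1-e^{-m}$ of its mass falls on graphs with repeated nodes, which carry information about the graph that was blown up. We must show that this information can be hidden, and that no other infinitely exchangeable model gives a substantially larger bound.

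In Section~\ref{sec:lower} we prove the lower bound, using the moment matching method of \citet{wu2016} and \citet{canonne2022}, and we examine the proposed test. In Section~\ref{sec:upper} we construct a test that attains the bound. The Discussion compares the result with testing for finite exchangeability and lists what remains open. Four technical lemmas are proved in the Appendix.

\section{Lower bounds for tests of extendibility}\label{sec:lower}
In this section we show that no test of extendibility has power below a certain sample size. Let $\cG_k$ be the set of simple graphs on $[k]=\{1,\dots,k\}$ and let $U_k$ be the uniform distribution on it. We write
\[
M=2^{\binom m2},\qquad N=M/m!,\qquad (r)_k=r!/(r-k)!,\qquad \|P-Q\|=\sup_A|P(A)-Q(A)|.
\]
Logarithms are natural. Asymptotic notation refers to $m\to\infty$ and is uniform in $r$, and $m$ is assumed large throughout.

An \emph{embedding} of $F\in\cG_k$ in $\Gamma\in\cG_r$ is an injection $[k]\to[r]$ that preserves edges and non-edges. If $\emb(F,\Gamma)$ is the number of embeddings, then
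\[
Q^k_\Gamma(F)=\emb(F,\Gamma)/(r)_k
\]
is the distribution of the graph induced by $k$ nodes sampled from $\Gamma$ without replacement. We abbreviate $Q_\Gamma^m$ to $Q_\Gamma$. For $m\le r\le\infty$, let $\cE_r$ be the set of distributions on $\cG_m$ that are marginals of an exchangeable network on $r$ nodes. These sets are convex and decrease with $r$. For finite $r$, conditioning on the unlabeled network shows that $\cE_r$ is the convex hull of $\{Q_\Gamma:\Gamma\in\cG_r\}$.

We may also sample nodes from $\Gamma$ with replacement, leaving two copies of the same node non-adjacent. Such sampling can be continued forever, so the resulting distribution lies in $\cE_\infty$. We first recall the bound that this gives.

\begin{thm}[\citet{volfovsky2016} Theorem 2; \citet{lauritzen2019} Corollary 13]\label{thm:known}
Every $P\in\cE_r$ is within distance $\beta(m,r)\le m^2/(2r)$ of a member of $\cE_\infty$.
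\end{thm}
\begin{proof}
By convexity we may take $P=Q_\Gamma$. Samples with and without replacement can be coupled to agree unless a node is repeated, which has probability $\beta(m,r)$.
\end{proof}

We observe $s$ independent networks with a common exchangeable distribution $P$ on $\cG_m$. Let $s(m,r,\eps)$ be the least $s$ for which some test accepts with probability at least $2/3$ whenever $P\in\cE_r$, and rejects with probability at least $2/3$ whenever $P$ is at distance at least $\eps$ from $\cE_r$. Tests may be randomized. With $\beta(m,\infty)=0$, define
\[
\kappa=\kappa(m,r)=\frac{2^{\binom m2}}{m^m\,(1-\beta(m,r))}.
\]

\begin{thm}[Lower bound on the sample size]\label{thm:lower}
Fix $\eps\in(0,1)$. Let $r\in\{2m,3m,\dots\}\cup\{\infty\}$ and $s\le m^{-30}\kappa(m,r)$. Every test based on $s$ observations satisfies
\[
\sup_{P\in\cE_r}\Pr\nolimits_P(\text{reject})+\sup_{P}\Pr\nolimits_P(\text{accept})\ge 1-o(1),
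\]
where the second supremum is over exchangeable $P$ at distance at least $\eps$ from $\cE_{m+1}$.
\end{thm}

The idea is to add to $U_m$ a blow-up of almost every graph, each with its own random weight. Nonnegative weights give a member of $\cE_r$. Weights that are mostly negative erase almost all graphs and give a distribution that is far from $\cE_{m+1}$. We choose the two laws for the weights to have many moments in common.

We use only the \emph{generic} graphs defined in the Appendix. By Lemma~\ref{lem:generic}, almost all graphs are generic and a generic graph has no nontrivial automorphism. Hence a set $\cH$ of representatives of their isomorphism classes has $(1-o(1))N\le|\cH|\le N$. A \emph{card} of a graph is a subgraph obtained by deleting one node. Both proofs in this section use the fact that a one-node extension of a generic graph has many non-isomorphic cards. We also use the inequality of \citet{maurer2003}: for independent nonnegative $Y_i$ and $y>0$,
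\begin{equation}\label{eqn:tail}
\Pr\Big(\sum Y_i\le\sum\E Y_i-y\Big)\le\exp\Big(-\frac{y^2}{2\sum\E Y_i^2}\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: a larger sample space.}
Let $\cY$ be the set of pairs $(\Pi,F)$, where $\Pi$ is a partition of $[m]$ into $k=m-t$ blocks and $F\in\cG_k$. Here $k$ and $t$ always refer to the partition at hand, and blocks are ordered by their least elements. Let $K(\Pi,F)\in\cG_m$ join two nodes when their blocks are distinct and adjacent in $F$. Write $\Pi_0$ for the partition into singletons. A partition with a given $t$ arises from $\Pi_0$ by $t$ mergers, so there are at most $m^{2t}$ of them.

Take an urn with $r/m$ balls of each of $m$ colors and draw $m$ balls without replacement. If $r=\infty$, draw $m$ independent uniform colors. Let $\alpha$ be the distribution of the partition of the draws by color, and put $\delta=\alpha(\Pi_0)$. For finite $r$ we have $\alpha(\Pi)=(m)_k\prod_{B\in\Pi}(r/m)_{|B|}/(r)_m$, and for $r=\infty$ we have $\alpha(\Pi)=(m)_k/m^m$. In both cases
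\begin{equation}\label{eqn:alpha}
\alpha(\Pi)\le\delta=\kappa/N,\qquad e^{-m}\le\delta\le1 .
\end{equation}
For $H\in\cG_m$ define a probability distribution on $\cY$ by
\[
q_H(\Pi,F)=\alpha(\Pi)\,Q_H^k(F).
\]
Its image under $K$ is the distribution of a sample from the graph in which each node of $H$ is replaced by $r/m$ copies, or of a sample with replacement if $r=\infty$. Thus the image lies in $\cE_r$. Averaging over $H\in\cG_m$, so does the image of $\alpha(\Pi)U_k(F)$.

Let $\alpha'$ be the distribution of the partition given by $m$ independent uniform draws from $m^2$ colors. Then $\alpha'(\Pi)=(m^2)_k/m^{2m}\ge m^{-2t}/2$. The image of $\alpha'(\Pi)U_k(F)$ lies in $\cE_\infty$, since it arises by sampling with replacement from a uniform graph on $m^2$ nodes. Put $w=(\alpha+\alpha')/m$.

\emph{Step 2: two priors.}
For $\lambda\in[-1,\infty)^{\cH}$ define a signed measure on $\cY$ by
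\[
\mu_\lambda(\Pi,F)=\big(\mathbf 1[\Pi=\Pi_0]+w(\Pi)\big)U_k(F)+\frac1\kappa\sum_{H\in\cH}\lambda_H\,q_H(\Pi,F).
\]
If $F$ is isomorphic to $H\in\cH$, then $Q_H(F)=1/m!$, and \eqref{eqn:alpha} gives
\begin{equation}\label{eqn:top}
\mu_\lambda(\Pi_0,F)=\frac{1+w(\Pi_0)+\lambda_H}{M}.
\end{equation}
In particular $\mu_\lambda(\Pi_0,\cdot)$ is always nonnegative. When all of $\mu_\lambda$ is nonnegative, let $P_\lambda$ be its normalized image under $K$. This distribution is exchangeable, being a linear combination of exchangeable ones. If every $\lambda_H\ge0$, then $P_\lambda\in\cE_r$.

Set $\Lambda=m^{11}/\delta$ and take $\nu_0$ and $\nu_1$ from Lemma~\ref{lem:moments}. Under the null prior the $\lambda_H$ are independent with law $\nu_0$. Under the alternative prior they are independent with law $\nu_1$. The total mass of $\mu_\lambda$ is $1+2/m+\kappa^{-1}\sum_H\lambda_H$. Under either prior the last term has mean between $0$ and $4m^{10}/(\Lambda\delta)=4/m$, and variance at most $4m^{10}/(\delta\kappa)=o(1)$. So the total mass tends to $1$ in probability.

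\emph{Step 3: nonnegativity.}
Fix $(\Pi,F)$ with $t\ge1$ and write
\[
\mu_\lambda(\Pi,F)=w(\Pi)U_k(F)\Big(1+\sum_Hc_H\lambda_H\Big),\qquad
c_H=a\,\frac{Q^k_H(F)}{NU_k(F)},\qquad a=\frac{\alpha(\Pi)}{\delta\,w(\Pi)} .
\]
The average of $Q_H^k$ over $\cG_m$ is $U_k$, and each member of $\cH$ has $m!$ labelings. Hence $\sum_Hc_H\le a$. Lemma~\ref{lem:generic}(c) gives $c_H\le ae^{-tm/3}$. If $t\le9$, then $a\le1/w(\Pi)\le2m^{19}$. If $t\ge10$, we use $a\le m/\delta\le me^m$. In both cases
\[
\sum_Hc_H^2\le a^2e^{-tm/3}\le e^{-m/4}.
\]

Now let the weights be independent, each with law $\nu_0$ or $\nu_1$. Fix $H_0\in\cH$ and let $\mu^\circ$ be $\mu_\lambda$ with $\lambda_{H_0}$ replaced by $0$. We have $\E\lambda_H\ge0$ and $\E(\lambda_H+1)^2\le10m^{10}$. Apply \eqref{eqn:tail} to the variables $c_H(\lambda_H+1)$ with $y=1/2$, and take a union bound over $\cY$. Outside an event of probability at most
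\[
\gamma=m^mM\exp\big(-e^{m/4}/(80m^{10})\big)=o(1/N),
\]
which does not involve $\lambda_{H_0}$, we obtain
\begin{equation}\label{eqn:half}
\mu^\circ(\Pi,F)\ge\tfrac12w(\Pi)U_k(F)\quad\text{whenever }t\ge1 .
\end{equation}
Since $c_{H_0}\le1/2$, it follows from \eqref{eqn:half} that $\mu_\lambda\ge0$ for every value $\lambda_{H_0}\ge-1$.

\emph{Step 4: the alternative is far from $\cE_{m+1}$.}
Work under the alternative prior. Call a graph \emph{active} if it is isomorphic to some $H\in\cH$ with $\lambda_H\ne-1$. Distinct isomorphism classes are active independently, each with probability at most $2/m$. Let $j=\lceil2m/\log m\rceil$. Call $H\in\cH$ \emph{isolated} if every one-node extension of $H$ has fewer than $j$ active cards that are not isomorphic to $H$.

There are $2^m$ extensions. By Lemma~\ref{lem:generic}(d), the cards in question lie in distinct classes. Therefore, whatever the value of $\lambda_H$, the probability that $H$ is not isolated is at most
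\[
2^m\cdot2^m(2/m)^j=(4/e^2)^me^{o(m)}=o(1).
\]
Let $A$ be the set of graphs isomorphic to an isolated $H$ with $\lambda_H=m-1$. Since $\nu_1(\{m-1\})=(1+o(1))/m$, the inequalities of Chebyshev and Markov show that $A$ contains $(1-o(1))N/m$ classes with probability $1-o(1)$. By \eqref{eqn:top}, each class carries mass at least $m/N$. With Steps 2 and 3, this gives $P_\lambda(A)\ge1-o(1)$ with probability $1-o(1)$.

On the other hand, suppose that $\Gamma\in\cG_{m+1}$ has a card in $A$. Then $\Gamma$ is isomorphic to an extension of an isolated $H$. At most two of its cards are isomorphic to $H$, so at most $j+1$ are active. Hence $Q_\Gamma(A)\le(j+1)/(m+1)=o(1)$ for every $\Gamma\in\cG_{m+1}$. The distance from $P_\lambda$ to $\cE_{m+1}$ therefore tends to $1$ in probability.

\emph{Step 5: the priors cannot be distinguished.}
Let $n=2m^{-30}\kappa$. Suppose that we observe independent Poisson counts on $\cY$ with means $n\max(\mu_\lambda,0)$. We pass from one prior to the other by changing the law of one weight $\lambda_{H_0}$ at a time.

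Condition on the other weights and assume \eqref{eqn:half}. The means are then $u+\lambda_{H_0}q$, with $u=n\mu^\circ$ and $q=2m^{-30}q_{H_0}$. We check the hypothesis of Lemma~\ref{lem:poisson} with $\cY'=\{t\le9\}$ and $\cY''=\{t\ge10\}$. By \eqref{eqn:alpha},
\[
4\Lambda\sum_{\cY'}q\le4\Lambda\cdot2m^{-30}\cdot2m^{18}\delta=\frac{16}m .
\]
By \eqref{eqn:half}, the inequality $\alpha/w\le m$ and Lemma~\ref{lem:generic}(c),
\[
2\Lambda^2\sum_{\cY''}\frac{q^2}u
\le\frac{2\Lambda^2n}{\kappa^2}\sum_{\Pi:\,t\ge10}2m\,\alpha(\Pi)\sum_F\frac{Q^k_{H_0}(F)^2}{U_k(F)}
\le\frac{8e^{-10m/3}}{m^7\delta^3}\le e^{-m/3}.
\]
So each change moves the distribution of the counts by at most $e2^{-m^2}+\gamma$. There are at most $N$ changes, and the total distance is $o(1)$.

Under either prior, with probability $1-o(1)$, the measure $\mu_\lambda$ is nonnegative and the counts contain at least $s$ points. Put the points in random order, keep the first $s$, and apply $K$. Given $\lambda$ and the number of points, the result is an independent sample from $P_\lambda$. The probabilities that a test rejects under the two priors thus differ by $o(1)$. Steps 2 and 4 complete the proof.
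\end{proof}

The theorem applies to every test. For the one proposed by \citet{volfovsky2016} we can say more. Let $\widehat P$ be the empirical distribution averaged over relabelings, and let $T=\sup\{r:\widehat P\in\cE_r\}$. Their test rejects for small $T$, which we take to mean that the probability of rejection is a nonincreasing function of $T$.

\begin{prop}[The empirical extendibility statistic]\label{prop:plugin}
If $s\le N/3$, then $T=m$ with probability $1-o(1)$ under the infinitely extendible distribution $U_m$. Consequently a test of level $1/3$ that rejects for small $T$ has power at most $1/3+o(1)$ against every alternative.
\end{prop}
\begin{proof}
The first observation $X_1$ is generic with probability $1-o(1)$. If $\widehat P\in\cE_{m+1}$, then some one-node extension of $X_1$ has all of its cards in the support of $\widehat P$. By Lemma~\ref{lem:generic}(d), these cards include $m-1$ distinct classes other than that of $X_1$. Each class has probability at most $1/N$ under $U_m$. Given $X_1$, a union bound over the extensions gives probability at most $2^m(s/N)^{m-1}=o(1)$. Hence the test rejects with probability at most $1/3+o(1)$ at $T=m$, which is the least possible value of $T$.
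\end{proof}

\section{Upper bounds for tests of extendibility}\label{sec:upper}
In this section we show that Theorem~\ref{thm:lower} is sharp up to a power of $m$. We follow the plan of \citet{acharya2015}: first estimate $P$ in $\chi^2$ divergence as if the null hypothesis were true, then check the estimate on new data. The estimate comes from the multiplicative update of \citet{cover1984}, with a fresh batch of data in each round. Its analysis uses a telescoping product, as in \citet{zhao2022}, and averaging by log-convexity, as in \citet{cohen2019}. The cost is governed by the sum of the maximized likelihoods \citep{shtarkov1987}, which we bound in Lemma~\ref{lem:average}.

\begin{thm}[Upper bound on the sample size]\label{thm:upper}
There are absolute constants $C$ and $m_0$ such that, for $m\ge m_0$, $m<r\le\infty$ and $\eps\in(0,1)$,
\[
s(m,r,\eps)\le C\eps^{-12}m^{80}\kappa(m,r).
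\]
\end{thm}
\begin{proof}
Let $\rho=\min(r,\lceil2m^2/\eps\rceil)$. Then $\cE_r\subseteq\cE_\rho$, and by Theorem~\ref{thm:known} every member of $\cE_\rho$ is within $\eps/4$ of $\cE_r$. Below, $\Gamma$ ranges over $\cG_\rho$. Define
\[
S=\sum_{F\in\cG_m}\max_\Gamma Q_\Gamma(F),\qquad V(F)=\frac1S\max_\Gamma Q_\Gamma(F).
\]
Lemma~\ref{lem:average} gives
\[
S=O\big(m^{72}M(\rho/m)^m/(\rho)_m\big)=O\big(m^{72}\kappa(m,\rho)\big)=O\big(m^{72}\kappa(m,r)\big).
\]
Sampling with replacement from $F$ gives a member of $\cE_\rho$ that puts mass at least $m^{-m}$ on $F$. Hence $V\ge m^{-m}/S$ and $S\ge Mm^{-m}\ge2m^m$. Set
\[
\eta=\eps^2/20,\qquad J=|\cG_\rho|,\qquad I=\lceil\eta^{-1}\log J\rceil,\qquad n=\lceil S\eta^{-3}\log(10IJ)\rceil .
\]
We use $I+1$ batches of $n$ observations. Since $\log J=O(m^4\eps^{-2})$, the total is $O(\eps^{-12}m^8S)$, as required.

\emph{Estimation.}
Start with $x_1(\Gamma)=1/J$. In round $i\le I$ put
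\[
W_i=\sum_\Gamma x_i(\Gamma)Q_\Gamma+\eta V,\qquad g_i(\Gamma)=\sum_FP(F)\frac{Q_\Gamma(F)}{W_i(F)} .
\]
Let $\hat g_i(\Gamma)$ be the average of $Q_\Gamma/W_i$ over the $i$th batch, and update
\[
x_{i+1}(\Gamma)=x_i(\Gamma)\,\frac{\hat g_i(\Gamma)+\eta}{1+\eta}.
\]
Since $\sum_\Gamma x_i(\Gamma)\hat g_i(\Gamma)\le1$, induction gives $\sum_\Gamma x_i(\Gamma)\le1$ for every $i$.

The function $Q_\Gamma/W_i$ takes values in $[0,S/\eta]$, so its second moment is at most $g_iS/\eta$. Apply \eqref{eqn:tail} conditionally on the earlier batches. Since $(1+g_i)^2\ge4g_i$, we get
\[
\Pr\big(\hat g_i<g_i-\eta(1+g_i)\big)\le e^{-2n\eta^3/S}\le\frac1{10IJ}.
\]
So with probability at least $9/10$ we have $\hat g_i+\eta\ge(1-\eta)g_i$ for all $i$ and $\Gamma$. On this event $x_{I+1}(\Gamma)\le1$ implies
\[
\Big(\prod_{i\le I}g_i(\Gamma)\Big)^{1/I}\le e^\eta\,\frac{1+\eta}{1-\eta}.
\]
Let $W$ be the average of $W_1,\dots,W_I$, normalized to be a probability distribution. The average has mass at most $1+\eta$, so $W\ge(1+\eta)^{-1}\prod_iW_i^{1/I}$. H\"older's inequality and $\eta\le1/20$ now give
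\begin{equation}\label{eqn:kkt}
\sum_FP(F)\frac{Q_\Gamma(F)}{W(F)}\le e^\eta\,\frac{(1+\eta)^2}{1-\eta}\le1+5\eta\quad\text{for every }\Gamma .
\end{equation}

\emph{Checking the estimate.}
Let $\theta=\sum_FP(F)^2/W(F)$. By the Cauchy--Schwarz inequality, $\theta\ge1+4\|P-W\|^2$. From the last batch $X_1,\dots,X_n$ compute the unbiased estimate
\[
\hat\theta=\frac1{n(n-1)}\sum_{i\ne j}\frac{\mathbf 1[X_i=X_j]}{W(X_i)} .
\]
Put $\omega=\min_FW(F)\ge\eta m^{-m}/(2S)\ge\eta/S^2$. Then $P/W\le\sqrt{\theta/\omega}$, and the variance formula for $U$-statistics gives, conditionally on $W$,
\[
\operatorname{Var}\hat\theta\le\frac4n\sum\frac{P^3}{W^2}+\frac2{n(n-1)}\sum\frac{P^2}{W^2}
\le\theta^2\Big(\frac4{n\sqrt\omega}+\frac4{n^2\omega}\Big)\le\frac{8\eta^2\theta^2}{\log J}.
\]
Thus $|\hat\theta-\theta|\le\eta\theta$ with probability at least $9/10$.

The test rejects if $W$ is at distance more than $\eps/4$ from $\cE_\rho$, or if $\hat\theta>1+10\eta$. We show that it is correct when both events of probability $9/10$ occur.

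If $P\in\cE_r$, then $P$ is a mixture of the $Q_\Gamma$, and averaging \eqref{eqn:kkt} gives $\theta\le1+5\eta$. Hence $\|P-W\|\le\eps/4$ and $\hat\theta\le1+7\eta$, so the test accepts.

Now let $P$ be at distance at least $\eps$ from $\cE_r$. If $W$ is within $\eps/4$ of $\cE_\rho$, then it is within $\eps/2$ of $\cE_r$, and so $\|P-W\|\ge\eps/2$. Then $\theta\ge1+20\eta$ and $\hat\theta\ge1+18\eta$, so the test rejects.
\end{proof}

Since $\cE_r\subseteq\cE_{m+1}$, Theorems~\ref{thm:lower} and \ref{thm:upper} combine as follows.

\begin{cor}[Sample size for testing extendibility]\label{cor:main}
Fix $\eps\in(0,1)$. For all large $m$ and all $r\in\{2m,3m,\dots\}\cup\{\infty\}$,
\[
m^{-30}\le s(m,r,\eps)\cdot\frac{m^m\,(1-\beta(m,r))}{2^{\binom m2}}\le m^{81}.
\]
\end{cor}

\section{Discussion}
We have found, up to powers of $m$, the number of networks needed to test extendibility. The function $\beta$ that bounds the error of the Aldous--Hoover representation also describes how this number depends on $r$. It is $N2^{-m}m^{O(1)}$ at $r=2m$ and falls to $Ne^{-m}m^{O(1)}$ by $r=m^2$. Beyond that point it changes by at most a power of $m$.

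\citet{volfovsky2016} also propose testing for finite exchangeability, and that problem is much easier. Relabeling half of the observations at random produces a sample from the symmetrization of $P$. The two-sample test of \citet{chan2014} then decides, from $O(M^{2/3})$ observations for fixed $\eps$, whether $P$ equals its symmetrization or is $\eps$-far from it. By contrast, suppose that exchangeability is known and we have $m^{-m-30}M$ observations. Theorem~\ref{thm:lower} says that we still cannot tell distance $0$ from $\cE_\infty$ apart from distance $0.99$ from $\cE_{m+1}$. An assumption of infinite exchangeability must therefore be justified by the sampling design, or tested against a restricted class of alternatives.

Our bounds are asymptotic, and we have not tried to optimize the exponents $30$ and $81$. The test of Theorem~\ref{thm:upper} is not computationally efficient. We have not determined the dependence on $\eps$, and for general $r$ that are not multiples of $m$ the bounds above need not match. The corresponding question for separately exchangeable arrays is also left open.

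\appendix
\section{Technical lemmas}\label{sec:appA}
A node \emph{separates} two other nodes if it is adjacent to exactly one of them. Let $\ell=\lceil m^{1/4}\rceil$. We call $H\in\cG_m$ \emph{generic} if
\begin{enumerate}
\item[(G1)] every two nodes are separated by at least $m/3$ nodes, and
\item[(G2)] no graph in $\cG_\ell$ has two embeddings in $H$ with disjoint images.
\end{enumerate}
Asymmetry conditions of this kind are standard; compare \citet[Section 3]{yuster2019}.

\begin{lem}[Generic graphs]\label{lem:generic}
For large $m$ the following hold.
\begin{enumerate}
\item[(a)] A uniform graph in $\cG_m$ is generic with probability at least $1-e^{-\sqrt m/4}$.
\item[(b)] If $H$ is generic, any two embeddings of $F\in\cG_k$ in $H$ differ at fewer than $3\ell$ nodes. If $k\ge3m/4$, they are equal.
\item[(c)] If $H$ is generic and $k=m-t$ with $1\le t<m$, then $Q_H^k\le Ne^{-tm/3}U_k$.
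\item[(d)] If $\Gamma$ is obtained by adding one node to a generic $H$, then the $m$ cards $\Gamma-u$, $u\in[m]$, are pairwise non-isomorphic.
\end{enumerate}
\end{lem}
\begin{proof}
(a) The number of nodes separating a given pair is binomial with parameters $m-2$ and $1/2$. So (G1) fails with exponentially small probability. Condition (G2) fails with probability at most $m^{2\ell}2^{-\binom\ell2}=2^{-(1/2+o(1))\sqrt m}$.

(b) Let $f$ and $g$ be the embeddings. Each pair $\{f(i),g(i)\}$ with $f(i)\ne g(i)$ meets the pairs of at most two other indices. From $3\ell$ such indices we could choose $\ell$ with disjoint pairs, contrary to (G2). If $k\ge3m/4$, then $f(j)=g(j)$ for more than $2m/3$ indices $j$. None of these common images separates $f(i)$ from $g(i)$, so (G1) forces $f(i)=g(i)$ for every $i$.

(c) If $t\le m/4$, then (b) gives $Q^k_H(F)\le t!/m!\le m^{4t}/m!$. If $t>m/4$, the last expression exceeds $1$, so the bound holds again. Also $\binom m2-\binom k2\ge tm/2$. Hence $Q_H^k/U_k\le N(m^42^{-m/2})^t\le Ne^{-tm/3}$.

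(d) Let $v$ be the new node and let $\psi:\Gamma-u\to\Gamma-u'$ be an isomorphism with $u\ne u'$. Let $D$ be the set of nodes of $H-u$ that are not mapped to $v$. Then $|D|\ge m-2$, and by (b) $\psi$ fixes every node of $D$. As $u'$ is not in the image, $u'\notin D$. Thus $\psi(u')=v$, $D=[m]\setminus\{u,u'\}$ and $\psi(v)=u$. So $u'$, $v$ and $u$ have the same neighbors in $D$, contrary to (G1).
\end{proof}

The next two lemmas are versions of the moment matching argument of \citet{wu2016}. As in \citet{canonne2022}, one of the two laws must have a very small mean.

\begin{lem}[Matching moments]\label{lem:moments}
For large $m$ and $\Lambda\ge m^{11}$ there are probability distributions $\nu_0$ on $[0,\Lambda]$ and $\nu_1$ on $[-1,\Lambda]$ whose first $m^2$ moments agree. Their mean lies in $[0,4m^{10}/\Lambda]$ and their second moment is at most $4m^{10}$. Moreover, $\nu_1(\{-1\})\ge1-2/m$ and $\nu_1(\{m-1\})=(1+o(1))/m$.
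\end{lem}
\begin{proof}
Let $\xi$ equal $m-1$ with probability $1/m$ and $-1$ otherwise, so that $\E\xi=0$. Let $p$ be a polynomial of degree at most $m^2$ with $|p|\le1$ on $[0,\Lambda]$. Repeated use of Markov's inequality for the derivative of a polynomial gives $|p^{(j)}(0)|\le(2m^4/\Lambda)^j$. Hence
\[
|\E p(\xi)-p(0)|\le\sum_{j\ge2}\frac{(2m^5/\Lambda)^j}{j!}\le\tau,\qquad\text{where }\tau=\frac{4m^{10}}{\Lambda^2}.
\]
By the Hahn--Banach and Riesz theorems there is a signed measure $\sigma=\sigma^+-\sigma^-$ on $[0,\Lambda]$, with $\sigma^++\sigma^-$ of mass at most $\tau$, such that
\[
\E p(\xi)+\int p\,d\sigma^-=p(0)+\int p\,d\sigma^+
\]
for every $p$ of degree at most $m^2$. Let $\nu_0$ be proportional to $\sigma^+$ plus a unit mass at $0$. Let $\nu_1$ be proportional to $\sigma^-$ plus the law of $\xi$. Taking $p=1$ shows that the normalizing constants are equal and lie in $[1,1+\tau]$, so the moments agree. Computed under $\nu_0$, the first two are at most $\tau\Lambda$ and $\tau\Lambda^2$. The claims about the atoms follow from $\tau\le4m^{-12}$.
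\end{proof}

\begin{lem}[Poisson mixtures]\label{lem:poisson}
Let $\nu_0$ and $\nu_1$ be distributions on $[-\Lambda,\Lambda]$ whose first $L$ moments agree. Let $u,q\ge0$ be functions on a finite set $\cY=\cY'\cup\cY''$, with $u>0$ on $\cY''$ and $u+\lambda q\ge0$ for all $\lambda$ in the supports of $\nu_0$ and $\nu_1$. Suppose that
\[
4\Lambda\sum_{\cY'}q+2\Lambda^2\sum_{\cY''}\frac{q^2}u\le1 .
\]
Draw $\lambda$ from $\nu_i$, and then draw independent Poisson counts with means $u+\lambda q$. The distributions of the counts for $i=0$ and $i=1$ are at distance at most $e2^{-L}$.
\end{lem}
\begin{proof}
For a vector of counts $\mathbf n$ and complex $z$ put
\[
p_z(\mathbf n)=\prod_{y\in\cY}e^{-u(y)-zq(y)}\frac{(u(y)+zq(y))^{n_y}}{n_y!}=\sum_{j\ge0}b_j(\mathbf n)z^j .
\]
For real $u\ge0$ and complex $\zeta$ we have $|u+\zeta|-\operatorname{Re}(u+\zeta)\le\min\{2|\zeta|,|\zeta|^2/(2u)\}$. So on the circle $|z|=2\Lambda$,
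\[
\sum_{\mathbf n}|p_z(\mathbf n)|=\exp\sum_{\cY}\big(|u+zq|-\operatorname{Re}(u+zq)\big)\le e .
\]
Cauchy's formula gives $\sum_{\mathbf n}|b_j(\mathbf n)|\le e(2\Lambda)^{-j}$. When we integrate against $\nu_0-\nu_1$, the terms with $j\le L$ cancel. The distance is therefore at most $\frac12\sum_{j>L}e(2\Lambda)^{-j}\cdot2\Lambda^j=e2^{-L}$.
\end{proof}

The last lemma concerns inducibility. \citet{yuster2019} and \citet{fox2017} showed that iterated blow-ups asymptotically maximize the number of copies of almost every graph. We need a bound on the average over all graphs, which exceptional graphs might dominate, but we can afford to lose a power of $m$. The crude bound \eqref{eqn:crude} below is known \citep[see][]{yuster2019}, and so is the idea of comparing the roles that different embeddings assign to a node. We carry out this comparison by an entropy argument.

\begin{lem}[Average number of embeddings]\label{lem:average}
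Uniformly in finite $r\ge m$,
\[
\frac1M\sum_{H\in\cG_m}\max_{\Gamma\in\cG_r}\emb(H,\Gamma)=O\big(m^{72}(r/m)^m\big).
\]
\end{lem}
\begin{proof}
Write $\iota(H)=(m/r)^m\max_\Gamma\emb(H,\Gamma)$. Call $B\subseteq[m]$ \emph{resolving} if the nodes outside $B$ have distinct neighborhoods in $B$. Let $B$ be resolving, with $|B|=b$, and let $a$ be a map from $B$ to the nodes of $\Gamma$. Define the \emph{role} $R_a(x)$ of a node $x$ of $\Gamma$ to be the node $v\notin B$ whose neighborhood in $B$ is $\{u\in B:a(u)\text{ is adjacent to }x\}$. If there is no such $v$, put $R_a(x)=*$.

An embedding that extends $a$ sends each $v\notin B$ into $R_a^{-1}(v)$. These sets are disjoint, so the number of such embeddings is at most
\begin{equation}\label{eqn:extend}
\Big(\frac r{m-b}\Big)^{m-b}\le e^b\Big(\frac rm\Big)^{m-b}.
\end{equation}
Summing over $a$ gives
\begin{equation}\label{eqn:crude}
\iota(H)\le(em)^b .
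\end{equation}

\emph{Graphs that are not generic.}
Let $H$ be uniform and $b_0=\lceil5\log_2m\rceil$. Reveal in turn the neighborhoods in $[b_0]$ of the other nodes. Each repeats an earlier one with conditional probability at most $m^{-4}$. The set $[b_0]$ together with the repeating nodes is resolving, so \eqref{eqn:crude} gives
\[
\E\,\iota(H)^2\le(em)^{2b_0}(1+e^2m^{-2})^m=e^{O(\log^2m)} .
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:generic}(a), graphs that are not generic contribute $o(1)$ to $\E\,\iota(H)$.

\emph{Generic graphs.}
It remains to show that $\iota(H)=O(m^{72})$ for generic $H$. We first note that every set of at least $5m/6$ nodes contains a resolving set of size at most $\lceil12\log m\rceil$. Indeed, by (G1) a uniform node from the set separates a given pair with probability at least $1/6$. So $\lceil12\log m\rceil$ independent draws fail to separate that pair with probability at most $m^{-2}$, and a union bound applies.

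Fix such a resolving set $B$, of size $b$, and put $m'=m-b$. We may assume that $\emb(H,\Gamma)\ge(r/m)^m$. Let $\phi$ be a uniform embedding of $H$ in $\Gamma$ and let $A$ be its restriction to $B$. With $h$ denoting Shannon entropy,
\[
h(\phi\mid A)\ge m\log(r/m)-b\log r=m'\log r-m\log m .
\]
Let $k=\lceil m^{1/3}\rceil$. Independently of $\phi$, choose a uniform $k$-tuple $\mathbf v=(v_1,\dots,v_k)$ of distinct nodes outside $B$, and put $Y=(\phi(v_1),\dots,\phi(v_k))$. Since $v_i=R_A(Y_i)$, the pair $(A,Y)$ determines $\mathbf v$. By the inequality of \citet{han1978}, a random $k$-subset of $m'$ variables has on average at least $k/m'$ of their joint entropy. Therefore
\[
h(Y\mid A)=\log(m')_k+h(Y\mid A,\mathbf v)\ge\log(m')_k+\frac k{m'}h(\phi\mid A).
\]
Let $Z=(Z_1,\dots,Z_k)$ consist of independent uniform nodes of $\Gamma$, independent of $A$. The Kullback--Leibler divergence of $(A,Y)$ from $(A,Z)$ is
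\[
k\log r-h(Y\mid A)\le\frac{kb}{m'}\log m+\log\frac{m^k}{(m')_k}=O(m^{-1/3}).
\]
By Pinsker's inequality, the two distributions are at distance $O(m^{-1/6})$.

The roles $R_A(Y_1),\dots,R_A(Y_k)$ are distinct nodes of $H$, and they induce in $H$ the same labeled graph that $Y$ induces in $\Gamma$. With probability $1-O(m^{-1/6})$ the same is true of $Z$, both for $A$ and for an independent copy $A'$. In that case the two lists of roles are embeddings of one graph in $H$, and by Lemma~\ref{lem:generic}(b) they differ in fewer than $3\ell$ places. By symmetry among the coordinates,
\[
\Pr\big(R_A(Z_1)\ne R_{A'}(Z_1)\big)\le3\ell/k+O(m^{-1/6})=O(m^{-1/12}).
\]
Fix a value $a'$ of $A'$ for which this bound holds, and put $C_v=R_{a'}^{-1}(v)$. Passing back from $(A,Z)$ to $(A,Y)$, we find that
\[
\frac1{m'}\sum_{v\notin B}\Pr\big(\phi(v)\notin C_v\big)=O(m^{-1/12}).
\]

The sets $C_v$ are disjoint, so fewer than $m/12$ of them have more than $12r/m$ elements. Hence at least $5m/6$ nodes $v$ satisfy both $|C_v|\le12r/m$ and $\Pr(\phi(v)\notin C_v)\le1/\log m$. For these nodes, conditioning on whether $\phi(v)\in C_v$ gives
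\[
h(\phi(v))\le\log2+\log(12r/m)+1\le\log(r/m)+5 .
\]
Choose among them a resolving set $B'$ of size $b'\le\lceil12\log m\rceil$. Applying \eqref{eqn:extend} to $B'$,
\[
\log\emb(H,\Gamma)=h(\phi)\le\sum_{v\in B'}h(\phi(v))+b'+(m-b')\log\frac rm\le m\log\frac rm+6b' .
\]
Thus $\iota(H)\le e^6m^{72}$, and the lemma follows.
\end{proof}

\end{document}
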